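# A Short Proof of Superlinear Convergence for Riemannian Linearized Proximal Algorithms under Sharpness and Quasi-regularity

Claude

*Autonomous unpublished manuscript*

**Abstract** Kum, Li, Wang, Yao and Zhu proved local superlinear convergence of an inexact linearized proximal algorithm for convex composite optimization on a Riemannian manifold. Their hypotheses, imposed at a point that the inner function maps to a minimizer of the outer one, are local weak sharp minima of order $p\in[1,2)$, quasi-regularity and a locally Lipschitz derivative. We give a short, self-contained proof with the same hypotheses and the same error bound. It follows a single number, the value attained in the current subproblem, which satisfies a one-step recursion. We also obtain short proofs of their convergence theorem for the line-search version and, under the Robinson constraint qualification, of their two theorems on the nonnegative inverse eigenvalue problem.

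**Keywords** Convex composite optimization · Linearized proximal algorithm · Weak sharp minima · Quasi-regularity · Riemannian manifold · Inverse eigenvalue problem

**Mathematics Subject Classification (2010)** Primary, 65K05, 49M37 · Secondary, 90C26

## 1 Introduction

The nonnegative inverse eigenvalue problem (NIEP) asks for a matrix in $\mathbb R^{n\times n}_+$ with a prescribed realizable spectrum. Let $\Lambda$ be the block diagonal matrix with a $1\times1$ block $\lambda$ for each prescribed real eigenvalue, and a block $\begin{bmatrix}\operatorname{Re}\lambda&\operatorname{Im}\lambda\\-\operatorname{Im}\lambda&\operatorname{Re}\lambda\end{bmatrix}$ for each nonreal pair $\lambda,\bar\lambda$. Write $\mathcal O(n)$ for the orthogonal group, and $\mathcal V$ for the space of strictly upper triangular matrices that vanish wherever $\Lambda$ does not. Every matrix

$$F(U,V):=U(\Lambda+V)U^T,\qquad (U,V)\in\mathcal O(n)\times\mathcal V, \tag{1.1}$$

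has the prescribed spectrum, so it suffices to find a nonnegative one. Zhao, Bai and Jin [18] based a Newton-CG method on this parametrization. Kum *et al.* [10] instead minimized a power of the distance from $F(U,V)$ to $\mathbb R^{n\times n}_+$. This is a problem of the form

$$\min_{x\in M} f(x):=h(F(x)), \tag{1.2}$$

with $M$ a Riemannian manifold, $h$ convex and $F$ continuously differentiable.

In linear spaces, Burke and Ferris [4] proved quadratic convergence of a Gauss-Newton method for (1.2) under weak sharpness and regularity. Hu, Li and Yang [9] treated the linearized proximal algorithm under weak sharpness of order $p$ and quasi-regularity. Its Riemannian version (R-LPA) is the subject of [10]. The main result there, [10, Theorem 1], allows the $k$th subproblem to be solved with error $K\|d_{k-1}\|^\alpha$, where $d_{k-1}$ is the previous step and $\alpha>2$. Under the two conditions just named, with $1\le p<2$ and $\mathrm DF$ locally Lipschitz, it gives local convergence at the rate $q=\min\{\alpha/2,2/p\}$. The proof is a simultaneous induction on three explicit estimates. It reaches back two iterations and treats the first iteration separately.

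Arguments that follow a single scalar are standard for Newton-type methods with nonisolated solutions. One bounds the step by a scalar, usually the distance to the solution set, and shows that the scalar decreases superlinearly; see Yamashita and Fukushima [17], Fischer [6], and Fischer and Strasdat [7]. Related convergence results hold when the proximal parameter is tied to the current objective gap: see Hu *et al.* [8] and Marumo, Okuno and Takeda [12] for composite problems, and Adachi, Okuno and Takeda [2] for least squares on manifolds. Those results concern other algorithms. For the inexact R-LPA, neither the distance to the solution set nor the objective gap satisfies a one-step superlinear recursion (see Remark 2).

Our observation is that *the value attained in the subproblem* does satisfy one. Normalize $\min h=0$, and let $s_k$ be a fixed multiple of the square root of that value. The subproblem is a sum of two nonnegative terms, so $s_k$ controls both the step length and the linearized residual. These two quantities in turn control the tolerance and the optimal value of the next subproblem. Under the hypotheses above, the result is

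$$\operatorname{dist}(x_k,x_{k+1})\le 2s_k,\qquad s_{k+1}\le\kappa s_k^{\,q},$$

and the standard argument finishes the proof. The underlying estimates are those of [10, Lemmas 1–3], proved afresh below. What we contribute is the choice of $s_k$, which we have not seen used for this algorithm. The proofs in [10] are the only ones we know of the theorems treated here, and they are simplified as follows.

- One invariant inequality replaces the threefold induction. Variable stepsizes and finite termination need no separate analysis.
- One chain of inequalities shows that the line search accepts the unit step. It replaces an argument by contradiction along subsequences.
- For the NIEP, quasi-regularity follows from one convex combination. Polar cones and the regularity result [16, Proposition 4.1] are no longer needed.

Section 2 fixes notation and proves a Taylor estimate. Section 3 proves the local and global theorems for (1.2), Section 4 treats the NIEP, and Section 5 concludes. Theorems 1–4 and Corollary 1 below contain the results with the same numbers in [10].

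## 2 Notation and Preliminary Results

Let $M$ be a complete connected finite-dimensional Riemannian manifold. We write $\operatorname{dist}$ for distances, and $\mathbf B(x,r)$ for open balls. We fix a retraction $R$, that is, a $C^\infty$ map $R:TM\to M$ whose restrictions $R_x:T_xM\to M$ satisfy $R_x0=x$ and $\mathrm DR_x(0)=\mathbb I$; see [1].

Let $F:M\to\mathbb R^m$ be continuously differentiable. We call $\mathrm DF$ *locally Lipschitz at* $\bar x$ if there is $L_0>0$ such that

$$\|\mathrm DF(y)-\mathrm DF(x)P_{x,y}\|\le L_0\operatorname{dist}(x,y)\quad\text{for all $x,y$ near $\bar x$}. \tag{2.1}$$

Here $P_{x,y}:T_yM\to T_xM$ is parallel transport along the minimal geodesic. A sequence *converges to $x^*$ at a rate of $q>1$* if $\operatorname{dist}(x_k,x^*)=O(\theta^{q^k})$ for some $\theta\in(0,1)$. This is the sense in which rates are established in [10].

We use one textbook fact [5, Chapter 3, §3]. The map $(x,w)\mapsto(x,\exp_xw)$ is a diffeomorphism between neighborhoods of $(\bar x,0)\in TM$ and $(\bar x,\bar x)\in M\times M$. Moreover, for $(x,w)$ near $(\bar x,0)$, the curve $t\mapsto\exp_x(tw)$, $0\le t\le1$, is the unique minimal geodesic between its endpoints. The following variant of [10, Lemma 1] comes from the usual comparison of $R$ with $\exp$.

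**Lemma 1** *If $\mathrm DF$ is locally Lipschitz at $\bar x$, then there is $L>0$ such that, for all $(x,u)\in TM$ near $(\bar x,0)$,*

$$\operatorname{dist}(x,R_xu)\le2\|u\|,\qquad \|F(R_xu)-F(x)-\mathrm DF(x)u\|\le L\|u\|^2. \tag{2.2}$$

*Proof* The vector $w:=\exp_x^{-1}(R_xu)$ depends smoothly on $(x,u)$ near $(\bar x,0)$. At $u=0$ it vanishes and its derivative in $u$ is the identity. By Taylor's formula, $w=u+O(\|u\|^2)$, uniformly for $x$ near $\bar x$. In particular, $\operatorname{dist}(x,R_xu)=\|w\|\le2\|u\|$ for small $u$. The velocity of $g(t):=\exp_x(tw)$ is parallel along $g$, so (2.1) gives

$$\|F(R_xu)-F(x)-\mathrm DF(x)w\|\le\int_0^1\|\mathrm DF(g(t))g'(t)-\mathrm DF(x)w\|\,\mathrm dt\le\frac{L_0}2\|w\|^2\le 2L_0\|u\|^2.$$

Adding $\|\mathrm DF(x)(w-u)\|=O(\|u\|^2)$ yields (2.2). ∎

## 3 Riemannian Linearized Proximal Algorithms and Convergence Analysis

Consider (1.2) with a convex function $h:\mathbb R^m\to\mathbb R$ whose set of minimizers $C$ is nonempty. Adding a constant to $h$ changes none of the algorithms below, so we assume $\min h=0$. Put

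$$\rho(x):=\operatorname{dist}(F(x),C),\qquad \Gamma(x):=\{d\in T_xM: F(x)+\mathrm DF(x)d\in C\}.$$

Fix $p\in[1,2)$ and $0<\underline v\le\overline v<\infty$. The first notion below comes from [3, 15] and the second from [11, 16].

**Definition 1** Let $F(\bar x)\in C$.

(a) $C$ is the set of *local weak sharp minima of order $p$* for $h$ at $F(\bar x)$ if, for some $\eta>0$,

$$\eta\operatorname{dist}(y,C)^p\le h(y)\quad\text{for all $y$ near $F(\bar x)$}. \tag{3.1}$$

(b) The point $\bar x$ is *quasi-regular* if, for some $\beta>0$,

$$\Gamma(x)\ne\emptyset\quad\text{and}\quad\operatorname{dist}(0,\Gamma(x))\le\beta\rho(x)\quad\text{for all $x$ near $\bar x$}. \tag{3.2}$$

The hypotheses of [10, Theorem 1] then read:

**(A)** $F(\bar x)\in C$, conditions (3.1) and (3.2) hold, and $\mathrm DF$ is locally Lipschitz at $\bar x$.

For $x\in M$, $v\in[\underline v,\overline v]$ and $d\in T_xM$, define the subproblem objective and its scaled square root by

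$$h_{x,v}(d):=h(F(x)+\mathrm DF(x)d)+\frac1{2v}\|d\|^2,\qquad \sigma_{x,v}(d):=\sqrt{2\overline v\,h_{x,v}(d)}.$$

The function $h_{x,v}$ is strongly convex, so it has a unique minimizer. Both of its terms are nonnegative, whence

$$\|d\|\le\sigma_{x,v}(d),\qquad h(F(x)+\mathrm DF(x)d)\le\frac{\sigma_{x,v}(d)^2}{2\overline v}. \tag{3.3}$$

**Lemma 2** *Assume* (A). *There are $r\in(0,1]$ and $a,b>0$ such that, for all $x\in\mathbf B(\bar x,r)$ and $v\in[\underline v,\overline v]$:*

(i) $\min\sigma_{x,v}\le a\rho(x)$;

(ii) *if $s:=\sigma_{x,v}(d)<r$, then $\operatorname{dist}(x,R_xd)\le2s$ and $\rho(R_xd)\le bs^{2/p}$.*

*Proof* Choose $r\le1$ so small that, whenever $x\in\mathbf B(\bar x,r)$ and $\|d\|<r$, (3.2) holds at $x$, (2.2) holds at $(x,d)$, and (3.1) holds at $y:=F(x)+\mathrm DF(x)d$.

On $\Gamma(x)$ we have $\sigma_{x,v}(d)=\sqrt{\overline v/v}\,\|d\|$. Hence (3.2) gives (i) with $a:=\beta\sqrt{\overline v/\underline v}$.

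In (ii) we have $\|d\|\le s<r$ by (3.3), so the first bound follows from (2.2). By (3.1), (3.3) and (2.2),

$$\rho(R_xd)\le\operatorname{dist}(y,C)+\|F(R_xd)-y\|\le(2\overline v\eta)^{-1/p}s^{2/p}+Ls^2.$$

Since $s\le1$ and $2/p\le2$, we may take $b:=(2\overline v\eta)^{-1/p}+L$. ∎

### 3.1 Riemannian Linearized Proximal Algorithm

Fix $K\ge0$ and $\alpha>2$.

**Algorithm 1** Start from $x_0\in M$ and $d_{-1}\in T_{x_0}M$. For $k=0,1,\dots$:

*Step 1.* Pick $v_k\in[\underline v,\overline v]$.

*Step 2.* Find $d_k\in T_{x_k}M$ with $h_{x_k,v_k}(d_k)\le\min h_{x_k,v_k}+K\|d_{k-1}\|^\alpha$.

*Step 3.* Put $x_{k+1}:=R_{x_k}d_k$.

*Remark 1* Every run of [10, Algorithm 1] is a run of Algorithm 1. That method picks a tolerance $\epsilon_k\le K\|d_{k-1}\|^\alpha$ and may then decrease it, which is consistent with Step 2. It stops when $0$ minimizes $h_{x_k,v_k}$. In that case we continue the run with $v_j:=v_k$ and $d_j:=0$ for $j\ge k$, so that the terminal point is the limit. We use the same convention for the other algorithms.

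**Theorem 1** *Assume* (A), *with $1\le p<2$, and let $q:=\min\{\alpha/2,2/p\}$. For every $\delta>0$ there are $r_\delta\in(0,\delta)$ and $r_1>0$ with the following property. If $x_0\in\mathbf B(\bar x,r_\delta)$ and $\|d_{-1}\|\le r_1$, then every run of Algorithm 1 remains in $\mathbf B(\bar x,\delta)$ and converges at a rate of $q$ to a point $x^*$ with $F(x^*)\in C$. More precisely,*

$$\operatorname{dist}(x_k,x^*)\le4\delta\,2^{-q^k-k}\quad\text{for all }k\ge0. \tag{3.4}$$

*Proof* Take $r,a,b$ from Lemma 2, and set

$$s_k:=\sigma_{x_k,v_k}(d_k),\qquad K':=\sqrt{2\overline vK},\qquad\kappa:=ab+K'.$$

Step 2, subadditivity of the square root and Lemma 2(i) give

$$s_k\le a\rho(x_k)+K'\|d_{k-1}\|^{\alpha/2}\quad\text{whenever }x_k\in\mathbf B(\bar x,r). \tag{3.5}$$

Decreasing $\delta$ only strengthens the assertion. As $q>1$, we may therefore assume $\delta\le r$ and $\kappa\delta^{q-1}\le\frac12$. We claim that, for all $k\ge0$,

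$$\operatorname{dist}(x_k,\bar x)+4s_k<\delta. \tag{3.6}$$

Since $\rho$ is continuous and $\rho(\bar x)=0$, (3.5) provides $r_\delta\in(0,\delta)$ and $r_1>0$ that ensure (3.6) for $k=0$. Suppose that (3.6) holds for some $k$. Lemma 2(ii) gives $\operatorname{dist}(x_k,x_{k+1})\le2s_k$ and $\rho(x_{k+1})\le bs_k^{2/p}$. In particular $x_{k+1}\in\mathbf B(\bar x,\delta)$, so (3.5) applies at $k+1$. As $\|d_k\|\le s_k<\delta\le1$, it yields

$$s_{k+1}\le ab\,s_k^{2/p}+K's_k^{\alpha/2}\le\kappa s_k^{\,q}\le\tfrac12s_k. \tag{3.7}$$

Thus the first term of (3.6) grows by at most $2s_k$, while the second drops by at least $2s_k$. This proves the claim.

By (3.7), $s_k\to0$ and $\sum_{j\ge k}\operatorname{dist}(x_j,x_{j+1})\le4s_k$. Hence $\{x_k\}$ converges to some $x^*$ with $\operatorname{dist}(x_k,x^*)\le4s_k$. Also $\rho(x^*)=\lim\rho(x_{k+1})=0$, so $F(x^*)$ lies in the closed set $C$. Finally, $\tau_k:=2^ks_k/\delta$ satisfies $\tau_0<\frac12$ and

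$$\tau_{k+1}\le2^{k+1}\kappa\delta^{q-1}(s_k/\delta)^q\le 2^k(s_k/\delta)^q\le\tau_k^{\,q}.$$

Therefore $\tau_k\le2^{-q^k}$, which gives (3.4). ∎

*Remark 2* The usual measures of progress cannot replace $s_k$ in (3.7) when $K>0$. Take $M=\mathbb R$, $R_xd=x+d$, $F(x)=x$, $h=|\cdot|$ and $v_0=1$, and fix $d_{-1}\ne0$. For all small $x_0>0$, Step 2 permits $d_0=-x_0/2$. The objective, the residual $\rho$ and the distance to the solution are then only halved.

The exact method is the case $K=0$.

**Algorithm 2** Run Algorithm 1 with $d_k:=\arg\min h_{x_k,v_k}$ in Step 2.

**Corollary 1** *Assume* (A), *with $1\le p<2$. For every $\delta>0$ there is $r_\delta\in(0,\delta)$ such that every run of Algorithm 2 from $\mathbf B(\bar x,r_\delta)$ remains in $\mathbf B(\bar x,\delta)$ and converges at a rate of $2/p$ to a point $x^*$ with $F(x^*)\in C$.*

*Proof* Apply Theorem 1 with $K=0$, $\alpha=4$ and $d_{-1}=0$. ∎

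### 3.2 Globalized Riemannian Linearized Proximal Algorithm

Fix $c,\gamma\in(0,1)$. The line-search method of [10, Algorithm 3] is the following.

**Algorithm 3** Start from $x_0\in M$. For $k=0,1,\dots$:

*Step 1.* Pick $v_k\in[\underline v,\overline v]$ and put $d_k:=\arg\min h_{x_k,v_k}$.

*Step 2.* Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with

$$f(R_{x_k}(td_k))-f(x_k)\le ct\,\big(h_{x_k,v_k}(d_k)-f(x_k)\big). \tag{3.8}$$

*Step 3.* Put $x_{k+1}:=R_{x_k}(t_kd_k)$.

**Theorem 2** *If a run $\{x_k\}$ of Algorithm 3 has a cluster point $\bar x$ satisfying* (A), *with $1\le p<2$, then it converges to $\bar x$ at a rate of $2/p$.*

*Proof* Being finite and convex, $h$ is Lipschitz near $F(\bar x)$, say with modulus $\ell$. For $x$ near $\bar x$ and $v\in[\underline v,\overline v]$, let $d$ minimize $h_{x,v}$. By (3.3) and Lemma 2(i), $\|d\|\le\sigma_{x,v}(d)\le a\rho(x)$, which tends to $0$ as $x\to\bar x$. Hence there is $\delta>0$, independent of $v$, such that for all $x\in\mathbf B(\bar x,\delta)$,

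$$\begin{aligned}
f(R_xd)&\le h(F(x)+\mathrm DF(x)d)+\ell L\|d\|^2&&\text{by (2.2)}\\
&\le\Big(\frac1{2\overline v}+\ell L\Big)a^2\rho(x)^2&&\text{by (3.3)}\\
&\le(1-c)\,\eta\,\rho(x)^p&&\text{since $p<2$ and $\rho(x)$ is small}\\
&\le(1-c)f(x)&&\text{by (3.1).}
\end{aligned}$$

Since $h_{x,v}\ge0$, this shows that (3.8) holds with $t=1$ whenever $x_k\in\mathbf B(\bar x,\delta)$.

Take $r_\delta$ from Corollary 1 and an index $j$ with $x_j\in\mathbf B(\bar x,r_\delta)$. The run of Algorithm 2 from $x_j$ with stepsizes $v_j,v_{j+1},\dots$ remains in $\mathbf B(\bar x,\delta)$, where the two algorithms take the same step. It therefore equals $\{x_k\}_{k\ge j}$. So $\{x_k\}$ converges at a rate of $2/p$, and its limit is the cluster point $\bar x$. ∎

## 4 The NIEP

Let $M:=\mathcal O(n)\times\mathcal V$, with the Frobenius metric and any retraction. A run never leaves the connected component in which it starts, so Section 3 applies on each component. The tangent vectors at $(U,V)$ are the pairs $(U\Omega,W)$ with $\Omega^T=-\Omega$ and $W\in\mathcal V$. Take $F$ from (1.1) and

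$$h(A):=\frac1p\operatorname{dist}(A,\mathbb R^{n\times n}_+)^p,\qquad\text{so that } C=\mathbb R^{n\times n}_+. \tag{4.1}$$

For $1<p<2$, Algorithms 2 and 3 with these data are [10, Algorithms 4 and 5], where the subproblem is written as the equation $h_{x,v}'(d)=0$.

The map $F$ is smooth, so $\mathrm DF$ is locally Lipschitz. Condition (3.1) holds with $\eta=1/p$. Thus, at a point with $F(\bar x)\in C$, only quasi-regularity remains to be checked in (A). As in [10], we assume the Robinson constraint qualification [14]:

$$0\in\operatorname{int}\big(F(\bar x)+\operatorname{im}\mathrm DF(\bar x)-\mathbb R^{n\times n}_+\big). \tag{4.2}$$

The next proof applies Robinson's device of moving toward a strictly feasible point [13] to the linearized inequality.

**Proposition 1** *If $F(\bar x)\in\mathbb R^{n\times n}_+$ and* (4.2) *holds, then $\bar x=(\bar U,\bar V)$ is quasi-regular.*

*Proof* Let $E$ be the all-ones matrix, and read matrix inequalities entrywise. For some $\tau>0$, the set in (4.2) contains $2\tau E$. Hence $F(\bar x)+\mathrm DF(\bar x)(\bar U\Omega,W)\ge2\tau E$ for some tangent vector $(\bar U\Omega,W)$. The vector field $w(U,V):=(U\Omega,W)$ is continuous and has constant norm, say $\omega$. For $x$ near $\bar x$ we therefore have

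$$F(x)+\mathrm DF(x)w(x)\ge\tau E.$$

We also have $F(x)\ge-\rho(x)E$, by the definition of $\rho$. Combine these two inequalities with weights $t:=\rho(x)/(\rho(x)+\tau)$ and $1-t$. This gives $F(x)+\mathrm DF(x)(tw(x))\ge0$. So $tw(x)\in\Gamma(x)$, and $\operatorname{dist}(0,\Gamma(x))\le t\omega\le(\omega/\tau)\rho(x)$. ∎

**Theorem 3** *Let $1\le p<2$, and let $\bar x\in M$ satisfy $F(\bar x)\in\mathbb R^{n\times n}_+$ and* (4.2). *For every $\delta>0$ there is $r_\delta\in(0,\delta)$ such that every run of Algorithm 2 for* (1.1) *and* (4.1) *from $\mathbf B(\bar x,r_\delta)$ remains in $\mathbf B(\bar x,\delta)$ and converges at a rate of $2/p$ to a point $x^*$ with $F(x^*)\in\mathbb R^{n\times n}_+$.*

**Theorem 4** *Let $1\le p<2$. If a run of Algorithm 3 for* (1.1) *and* (4.1) *has a cluster point $\bar x$ satisfying $F(\bar x)\in\mathbb R^{n\times n}_+$ and* (4.2), *then it converges to $\bar x$ at a rate of $2/p$.*

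*Proof of Theorems 3 and 4* By Proposition 1 and the discussion before it, (A) holds at $\bar x$. Apply Corollary 1 and Theorem 2, respectively. ∎

## 5 Conclusions

Near a point satisfying (A) with $1\le p<2$, the value attained in one subproblem of the inexact R-LPA bounds the value attained in the next by a power greater than one. The resulting recursion (3.7) proves the local convergence theorem of [10] with its original hypotheses, rate and error bound. The line-search theorem then needs one further chain of inequalities. The NIEP theorems, under (4.2), need one convex combination.
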